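# Hiding jumps in a stationary activity rate: non-identifiability in time-changed Lévy models at low frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether low-frequency data identify the jumps of a time-changed Lévy process $X_{\mathcal T(s)}$ when the independent clock $\mathcal T$ is known to be the integral of a stationary, exponentially mixing rate. Call two processes $\Delta$-equivalent if their increments have the same joint law along all observation times that are at least $\Delta$ apart. We prove that a subordinator with non-zero Lévy measure is $\Delta$-equivalent to such a clock for every $\Delta>0$ if and only if the marginal laws of its jump part are equivalent to Lebesgue measure on $(0,\infty)$. For tempered stable subordinators the rate, which depends on $\Delta$, can be taken positive and infinitely differentiable. As a consequence, neither the presence of jumps nor the Blumenthal–Getoor index is identifiable in this class, even when $X$ has a diffusion part. For a driftless tempered stable subordinator with index $\beta$ and positive tempering, the smallest possible $L^p$ norm of the rate has exact order $\Delta^{2/p-2}p^{1+\beta}$, uniformly in $\Delta\le1$ and $p\ge2$.

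**MSC subject classifications:** Primary 60G51, 62M99; secondary 60G10.

**Keywords and phrases:** Time-changed Lévy processes, Blumenthal–Getoor index, identifiability, aliasing, quantile process.

## 1. Introduction

A time-changed Lévy process $Y_s=X_{\mathcal T(s)}$ assigns two features of financial data to two separate objects. The Lévy process $X$ produces the jumps, and the independent clock $\mathcal T$ produces the changing level of activity. Two kinds of clock are in common use: subordinators, and integrals $\int_0^s v_t\,dt$ of a stationary rate $v$ (Carr et al., 2003). We call the latter *integrated clocks*. Under an integrated clock every jump of $Y$ is a jump of $X$. For ergodic diffusion rates, the Lévy measure can then be estimated up to a factor from high-frequency data (Figueroa-López, 2009).

Less can be learned when the sampling step $\Delta$ is fixed. Belomestny and Panov (2013) estimate the Blumenthal–Getoor index of $X$ in this regime. They assume that $X$ has a diffusion part and that the Laplace transform of $\mathcal T(\Delta)$ has an expansion whose remainder is small in relation to the unknown index. Their two examples of clocks are one of each kind: the tempered stable subordinator and the integrated Cox–Ingersoll–Ross (CIR) process.

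Some restriction is needed, because a subordinator can be counted either as part of $X$ or as part of the clock. This is the mechanism behind the examples of non-identifiability in Belomestny (2011, Section 2.3) and Belomestny and Trabs (2018, Example 2.2). It only moves the jumps into the clock, and Belomestny (2011) names absolute continuity of the clock as a possible identifying assumption. This leads to our question. *Can low-frequency data tell the two kinds of clock apart? In particular, is the index identifiable once the clock is known to be integrated?*

The difficulty lies in stationarity in continuous time. Linear interpolation of a subordinator gives an absolutely continuous clock, but one that is tied to the observer's grid. A random shift of the knots restores stationarity, but makes neighbouring increments dependent. Such dependence might seem unavoidable, since a burst of activity sometimes straddles an observation time. We show that it can be avoided.

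* Theorem 3.1 characterises the subordinators that, for each $\Delta$, have the same increment laws as some integrated clock along all designs with gaps at least $\Delta$. The rate can be chosen exponentially mixing. In the tempered stable case it can also be positive and smooth (Theorem 3.2).
* Theorem 4.1 shows that any two values of the index in $[0,2)$ occur in a pair of observationally equivalent models with a diffusion part and integrated clocks. One of the two clocks may be the integrated CIR process.
* Theorem 5.3 determines how large the rate must be for a driftless tempered stable subordinator with positive tempering. The upper and lower bounds match in both $\Delta\le1$ and the order $p\ge2$ of the moment.

The construction has several antecedents. Resampling a block given its total, while preserving low-order marginals, goes back at least to Shepp's non-Poisson process with Poisson counts (see Goldman, 1967). Processes that share marginals with Brownian motion are built by Föllmer, Wu and Yor (2000) and Beiglböck et al. (2021), among others. The quantile process of a family of laws is classical, as is its link with the continuity equation; see Boubel and Juillet (2022) and Ambrosio, Gigli and Savaré (2008, Chapter 8). We apply it to bridges, on overlapping random blocks. This preserves joint laws of every order at separated times, keeps stationarity, and removes the jumps. We know of no earlier result of this kind for subordinators.

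Section 2 fixes the model. Section 3 contains the characterisation, Section 4 its consequences for the index, and Section 5 the bounds on the rate. The proofs are in Section 6, with two auxiliary lemmas in the appendices.

## 2. Setup

### 2.1. Lévy process X

Let $X$ be a real Lévy process with triplet $(\mu,\sigma^2,\nu)$ and $\mathbb Ee^{iuX_t}=e^{t\psi(u)}$. Its Blumenthal–Getoor index is $\inf\{r>0:\int_{|x|\le1}|x|^r\nu(dx)<\infty\}$. Belomestny and Panov (2013) work under the following condition.

**(AL)** $\sigma>0$ and, for some $\lambda_1>0$ and $0<\chi_1<\gamma<2$,
$$\psi(u)=i\mu u-\sigma^2u^2/2-\lambda_1|u|^\gamma\big(1+O(|u|^{-\chi_1})\big),\qquad u\to\infty .$$

Under (AL) the index equals $\gamma$ (Blumenthal and Getoor, 1961).

### 2.2. Time change

A *clock* is a non-decreasing right-continuous process starting at zero. It is always independent of the process that it runs. A clock is *integrated* if $\mathcal T(s)=\int_0^sv_t\,dt$, where the rate $(v_t)_{t\in\mathbb R}$ is non-negative, measurable, locally integrable and strictly stationary. We write $\alpha_v(r)$ for the strong mixing coefficient between $\sigma(v_t:t\le0)$ and $\sigma(v_t:t\ge r)$. The rate is *exponentially mixing* if $\alpha_v(r)\le Ce^{-r/C}$ for some $C>0$.

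The next condition is assumption (AT3) of Belomestny and Panov (2013). Their estimation results require in addition that $\chi_2>1-\gamma/2$.

**(AT)** For some $A,\lambda_2>0$, $\alpha\in(0,1]$ and $\chi_2\ge0$,
$$\mathbb Ee^{-u\mathcal T(\Delta)}=(A+o(1))\exp\big\{-\lambda_2u^\alpha\big(1+O(u^{-\chi_2})\big)\big\},\qquad u\to\infty .$$

**Definition 2.1.** Two processes $Y$ and $\widetilde Y$ are *$\Delta$-equivalent* if
$$(Y_{t_k}-Y_{t_{k-1}})_{1\le k\le n}\overset d=(\widetilde Y_{t_k}-\widetilde Y_{t_{k-1}})_{1\le k\le n}$$
for all $n$ and all $0\le t_0<\dots<t_n$ with $t_k-t_{k-1}\ge\Delta$ for every $k$.

This covers the grid $0,\Delta,2\Delta,\dots$ as well as irregular designs. Conditioning on the clock shows that if two clocks are $\Delta$-equivalent, then so are the corresponding time changes of any Lévy process.

Throughout, $S$ is a subordinator without killing, with drift $b\ge0$ and Lévy measure $\rho\ne0$. We denote the law of $S_t-bt$ by $P_t$.

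**(AS)** For every $t>0$, the restriction of $P_t$ to $(0,\infty)$ is equivalent to Lebesgue measure on $(0,\infty)$.

### 2.3. Examples

*Tempered stable subordinator.* Here $\rho$ has the density
$$\rho(z)=\rho_0z^{-1-\beta}e^{-\lambda z},\qquad \rho_0>0,\quad 0<\beta<1,\quad\lambda\ge0. \tag{2.1}$$
For $\lambda=0$, the density of $P_t$ is $p_t(x)=t^{-1/\beta}p_1(t^{-1/\beta}x)$. The function $p_1$ is $C^\infty$ on $\mathbb R$ and positive exactly on $(0,\infty)$, and $x^{1+\beta}p_1(x)$ has a finite positive limit at infinity (Zolotarev, 1986). For $\lambda>0$ the density is $e^{kt-\lambda x}p_t(x)$ with a constant $k$. Hence (AS) holds. The case $\beta=1/2$, $\lambda>0$ is the inverse Gaussian subordinator.

*Other subordinators.* Condition (AS) holds for gamma subordinators and for compound Poisson subordinators with a positive jump density. It fails for the Poisson process.

*Integrated CIR process.* Under Feller's condition, the stationary CIR process has continuous, strictly positive paths and is exponentially mixing (Genon-Catalot, Jeantheau and Larédo, 2000). Its integral satisfies (AT) with $\alpha=1/2$ and any $\chi_2<1/2$ (Belomestny and Panov, 2013, Section 2.3).

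## 3. Integrated clocks equivalent to a subordinator

### 3.1. Main idea

Suppose that a process $A$ increases only inside an interval shorter than $\Delta$, by a total amount $M$. At most one observation time $t$ falls in this interval, so the data depend on $A$ only through the pair $(A_t,M)$.

We replace $A_t$ by the $U$-quantile of its conditional law given $M$, using one uniform variable $U$ for all $t$. The law of each pair is unchanged, and under (AS) the new path is absolutely continuous. We then split the whole subordinator into independent pieces of this kind along a stationary renewal process.

### 3.2. Results

**Theorem 3.1 (characterisation).** *For a subordinator $S$ with $\rho\neq0$, the following are equivalent.*

*(i) Condition (AS) holds.*

*(ii) For every $\Delta>0$ and every integrated clock $\mathcal T$ with rate $v$, the clock $S\circ\mathcal T$ is $\Delta$-equivalent to an integrated clock $\widetilde{\mathcal T}$ whose rate $\tilde v$ satisfies*
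$$\alpha_{\tilde v}(r)\le\alpha_v(r-2\Delta)+Ce^{-r/C},\qquad r>2\Delta, \tag{3.1}$$
*where $C$ depends only on $\Delta$.*

*(iii) For every $\Delta>0$, the process $S$ is $\Delta$-equivalent to some clock with absolutely continuous paths.*

The choice $v\equiv1$ in (ii) gives an exponentially mixing rate whose integrals over consecutive intervals of length at least $\Delta$ are independent and distributed like the increments of $S$. No stationarity is assumed in (iii).

**Theorem 3.2 (smoothness).** *Let $\rho$ be given by (2.1) and let $b\ge0$. The rate in Theorem 3.1(ii) can be chosen so that the following hold.*

*(a) If $v$ has continuous, strictly positive paths, then so does $\tilde v$.*

*(b) If $v$ has $C^\infty$, strictly positive paths, then so does $\tilde v$.*

*(c) If $v\equiv1$ and $\lambda>0$, then $\tilde v_0$ has finite moments of all orders.*

Running a Brownian motion $W$ with drift on these clocks gives the next statement.

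**Corollary 3.3.** *Let $S$ satisfy (AS), and let $\Delta>0$ and $\mu_0,\mu_1\in\mathbb R$. The Lévy process $\mu_0s+\mu_1S_s+W_{S_s}$ is $\Delta$-equivalent to the continuous process*
$$\int_0^s(\mu_0+\mu_1\tilde v_t)\,dt+\int_0^s\sqrt{\tilde v_t}\,dW_t ,$$
*where $\tilde v$ is stationary, exponentially mixing and independent of $W$.*

This applies to variance gamma, normal inverse Gaussian (NIG) and symmetric stable processes. In the NIG case $\tilde v$ can be positive and smooth, with all moments finite.

**Remark 3.4.** The clock $\widetilde{\mathcal T}$ depends on $\Delta$. The proof that (AS) is necessary uses the designs $\{0,t,L\}$ with $t$ ranging over an interval. We do not claim necessity for equality in law on a single equidistant grid.

## 4. Non-identifiability of the Blumenthal–Getoor index

**Theorem 4.1.** *Let $\Delta>0$ and $0\le\tilde\gamma<\gamma<2$. Let $\mathcal T$ be an integrated clock whose rate is continuous, strictly positive and exponentially mixing. There exist symmetric Lévy processes $X$ and $\widetilde X$ with $\sigma=1$, and an integrated clock $\widetilde{\mathcal T}$ whose rate has the same three properties, such that:*

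*(a) $X\circ\mathcal T$ and $\widetilde X\circ\widetilde{\mathcal T}$ are $\Delta$-equivalent;*

*(b) $X$ satisfies (AL) with index $\gamma$, while $\widetilde X$ satisfies (AL) with index $\tilde\gamma$ if $\tilde\gamma>0$ and is a Brownian motion if $\tilde\gamma=0$;*

*(c) if $\mathcal T$ satisfies (AT), then so does $\widetilde{\mathcal T}$, with the same $A,\lambda_2,\alpha$ and with $\tilde\chi_2=\min\{\chi_2,1-\gamma/2\}$.*

*If the rate of $\mathcal T$ is $C^\infty$, then so is the rate of $\widetilde{\mathcal T}$.*

Thus the observations $Y_0,Y_\Delta,Y_{2\Delta},\dots$ admit no estimator of the index, and no test for the presence of jumps, that is consistent throughout this class.

**Remark 4.2.** The condition $\chi_2>1-\gamma/2$ cannot be relaxed to $\chi_2>1-\gamma/2-\varepsilon$ for any $\varepsilon>0$, even among integrated clocks. Indeed, take $\mathcal T(s)=s$, or take the integrated CIR process and $\gamma>1$. If $\max\{0,\gamma-2\varepsilon\}<\tilde\gamma<\gamma$, then both models in Theorem 4.1 satisfy the relaxed condition.

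**Remark 4.3.** Without a diffusion part, one law can fit a continuum of indices. For $0<\gamma_0<\gamma\le2$, a symmetric $\gamma_0$-stable process is a symmetric $\gamma$-stable process run on a $(\gamma_0/\gamma)$-stable subordinator. By Theorem 3.2, that subordinator can be replaced by an integrated clock with a smooth, positive and exponentially mixing rate.

## 5. The size of the rate

### 5.1. A general lower bound

The lower bounds use only two consecutive increments on the grid. Put $T_1=\mathcal T(\Delta)$ and $T_2=\mathcal T(2\Delta)-\mathcal T(\Delta)$.

**Theorem 5.1 (lower bound).** *Let $\mathcal T$ be an integrated clock for which $T_1$ and $T_2$ are independent. If $\|v_0\|_p<\infty$ for some $1<p<\infty$, then for all $x>0$,*
$$\mathbb E(T_1-2x)_+\le\Delta\,\|v_0\|_p\;\mathbb P(T_1>x)^{2-2/p}. \tag{5.1}$$
*In particular, $\mathbb Ev_0^2<\infty$ implies that $T_1$ has finite moments of all orders.*

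**Remark 5.2.** The joint characteristic function of the first two increments of $W\circ\mathcal T$ is the Laplace transform of $(T_1,T_2)$ at $(u_1^2/2,u_2^2/2)$. It therefore determines the law of $(T_1,T_2)$, and the bounds of this section transfer to observed returns. For instance, $W\circ\mathcal T$ can have independent Student returns only if $\mathbb Ev_0^2=\infty$, whatever the number of degrees of freedom.

### 5.2. The tempered stable case

**Theorem 5.3 (sharp order).** *Let $\rho$ be given by (2.1) with $\lambda>0$, and let $b=0$. There are constants $C_1,C_2>0$, depending only on $(\rho_0,\beta,\lambda)$, such that the following hold for all $\Delta\in(0,1]$.*

*(a) Every integrated clock with $(\mathcal T(\Delta),\mathcal T(2\Delta))\overset d=(S_\Delta,S_{2\Delta})$ satisfies*
$$\|v_0\|_p\ge C_1\Delta^{2/p-2}p^{1+\beta},\qquad 2\le p<\infty .$$

*(b) For every $N\ge1$ there is an integrated clock, $\Delta$-equivalent to $S$, whose rate is exponentially mixing and satisfies*
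$$\|v_0\|_p\le C_2\Delta^{2/p-2}(N+p)^{1+\beta}\log(e+p/N),\qquad 2\le p<\infty .$$

*Taking $N=p$, the infimum of $\|v_0\|_p$ over all integrated clocks $\Delta$-equivalent to $S$ is of order $\Delta^{2/p-2}p^{1+\beta}$.*

For fixed $p$, Jensen's inequality alone gives the lower bound $\|S_\Delta\|_p/\Delta$, which is of order $\Delta^{1/p-1}$. Independence of neighbouring increments squares this. Informally, a jump of unit size must be replaced by a burst of duration $\Delta^2$ rather than $\Delta$. The rate in (b) is not claimed to be smooth.

**Corollary 5.4.** *In the setting of Theorem 5.3, some integrated clock $\Delta$-equivalent to $S$ has $\mathbb E\exp(v_0^q)<\infty$ for all $0<q<1/(1+\beta)$. If $q>1/(1+\beta)$, then every clock as in (a) has $\mathbb E\exp(\varepsilon v_0^q)=\infty$ for all $\varepsilon>0$.*

For symmetric NIG returns the critical exponent is $2/3$. We do not decide the boundary case $q=1/(1+\beta)$. Nor do we decide whether assuming an exponential moment of the rate would restore identifiability of the index.

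## 6. Proofs

We use the Mecke formula for a Poisson process $\Pi$ with intensity $m$,
$$\mathbb E\sum_{\xi\in\Pi}f(\xi,\Pi\setminus\{\xi\})=\int\mathbb Ef(\xi,\Pi)\,m(d\xi),\qquad f\ge0,$$
and its iterate for pairs of distinct points (Last and Penrose, 2018, Chapter 4).

### 6.1. Quantiles of a bridge

Let $(Z_t)_{0\le t\le L}$ be non-decreasing, with $Z_0=0$ and $M:=Z_L<\infty$. Let $\mu_t$ be the law of $(Z_t,M-Z_t)$, and put $\tau_x=\inf\{t:Z_t>x\}$. Define a measure on $[0,L]\times(0,\infty)^2$, finite on bounded sets, by
$$\Gamma_Z(f)=\mathbb E\int_0^Mf(\tau_x,x,M-x)\,dx .$$
We need three of its properties.

**(P1)** Since $\{\tau_x<t\}=\bigcup_{s<t}\{Z_s>x\}$,
$$\Gamma_Z([0,t)\times B)=\lim_{s\uparrow t}\mathbb E\int_0^{Z_s}\mathbf 1_B(x,M-x)\,dx .$$
So $\Gamma_Z$ is determined by the family $(\mu_s)$. Its restriction to an open time interval is determined by the $\mu_s$ with $s$ in that interval.

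**(P2)** If $Z$ is absolutely continuous, a change of variables gives $\Gamma_Z(f)=\mathbb E\int_0^Lf(t,Z_t,M-Z_t)\dot Z_t\,dt$. Hence $\Gamma_Z\ll dt\,\mu_t$.

**(P3)** Let $A_t=\sum_{t_i\le t}z_i$, where $(t_i,z_i)$ is a Poisson process on $[0,L]\times(0,\infty)$ with intensity $w(t,z)\,dt\,\rho(dz)$ and $0\le w\le1$. The intervals $(A_{t_i-},A_{t_i})$ cover $(0,M)$ up to a null set. The Mecke formula therefore gives $\Gamma_A=dt\,J_t$, where
$$J_t(f)=\mathbb E\int w(t,z)\,\rho(dz)\int_0^zf(A_t+a,\;M-A_t+z-a)\,da. \tag{6.1}$$

In the next two lemmas, $M$ and $\mu_t$ refer to the process $A$. Given the jump sizes, the jump times are independent, with densities proportional to $w(\cdot,z_i)$. We fix the conditional law of $A$ given $M=m$ by first conditioning the sizes on their sum and then drawing the times in this way. With $U$ uniform on $(0,1)$ and independent of $M$, set
$$F_t(x\mid m)=\mathbb P(A_t\le x\mid M=m),\qquad Q_t=\inf\{x\ge0:F_t(x\mid M)\ge U\}.$$
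We call $Q$ the *quantile version* of $A$. It is non-decreasing, $Q_0=0$, $Q_L=M$, and
$$(Q_t,M)\overset d=(A_t,M)\quad\text{for each }t. \tag{6.2}$$

**Lemma 6.1.** *Suppose that for almost every $t$ the measure $J_t$ is absolutely continuous with respect to both Lebesgue measure and $\mu_t$. Let $V_t(x,y)$ be a density of $\Gamma_A$ with respect to $dt\,\mu_t$. Then, almost surely,*
$$Q_t=\int_0^tV_s(Q_s,M-Q_s)\,ds,\qquad 0\le t\le L .$$

*Proof.* By (6.2) and (P1), $\Gamma_Q=\Gamma_A$. We evaluate both measures at
$$f(s,x,y)=\mathbf 1\{s<t\}\,h\big(x+y,\,F_s(x\mid x+y)\big),$$
where $h\ge0$ is Borel.

**1.** *The measure $\Gamma_Q$.* Condition on $M=m$. By Fubini's theorem, almost every level $x\in(0,m)$ lies almost surely in one of the intervals $(A_{t_i-},A_{t_i})$. For such $x$, the function $s\mapsto F_s(x\mid m)$ is the survival function of the passage time of $A$ over $x$. This passage time is one of the $t_i$, so its law has no atoms. Thus the function decreases continuously from $1$ to $0$.

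Now $Q_s>x$ if and only if $F_s(x\mid M)<U$. Hence the passage time $\tau_x$ of $Q$ satisfies $F_{\tau_x}(x\mid M)=U$ for almost every $x\in(0,M)$. It follows that
$$\Gamma_Q(f)=\mathbb E[h(M,U)\,Q_{t-}].$$

**2.** *The measure $\Gamma_A$.* For fixed $s$, consider the set of $(x,y)$ such that $F_s(\cdot\mid x+y)$ jumps at $x$. It meets each line $x+y=m$ in a countable set, so it is Lebesgue-null. For almost every $s$ it is therefore $J_s$-null, and $V_s=0$ holds $\mu_s$-almost everywhere on it. When $(Q_s,M-Q_s)$ lies outside this set, $F_s(Q_s\mid M)=U$. By (6.2),
$$\Gamma_A(f)=\mathbb E\Big[h(M,U)\int_0^tV_s(Q_s,M-Q_s)\,ds\Big].$$

**3.** *Conclusion.* Both $Q_{t-}\le M$ and the last integral are functions of $(M,U)$, and $h$ is arbitrary. So they agree almost surely, simultaneously for all rational $t$. Omitting the indicator in $f$ gives $Q_L=\int_0^LV_s(Q_s,M-Q_s)\,ds$. Monotonicity of $Q$ extends the identity to all $t$. ∎

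**Lemma 6.2.** *Suppose that $\rho$ has a positive density and that, for a given $t$, the functions*
$$H^-(z)=\int_0^tw(s,z)\,ds,\qquad H^+(z)=\int_t^Lw(s,z)\,ds$$
*are positive. Let $(a_i)$ and $(c_k)$ be the sizes of the jumps of $A$ before and after $t$. Then $J_t$ is absolutely continuous with respect to Lebesgue measure and $\mu_t$, and its density with respect to $\mu_t$ is*
$$V_t(x,y)=\mathbb E\bigg[\sum_{i,k}\frac{w(t,a_i+c_k)}{H^-(a_i)H^+(c_k)}\,\frac{\rho(a_i+c_k)}{\rho(a_i)\rho(c_k)}\;\bigg|\;\sum_ia_i=x,\ \sum_kc_k=y\bigg]. \tag{6.3}$$

*Proof.* By (6.1), $J_t$ is the convolution of $\mu_t$ with $w(t,a+c)\rho(a+c)\,da\,dc$, so it has a Lebesgue density. The families $(a_i)$ and $(c_k)$ are independent Poisson processes with intensities $H^-\rho$ and $H^+\rho$. Multiply the double sum in (6.3) by $f(\sum a_i,\sum c_k)$ and take the expectation, applying the Mecke formula to each family. The result is $J_t(f)$. ∎

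For the density (2.1) we will use
$$\frac{\rho(a+c)}{\rho(a)\rho(c)}\le\rho_0^{-1}(a\wedge c)^{1+\beta}\le\rho_0^{-1}(ac)^\kappa,\qquad\kappa:=\frac{1+\beta}2>\beta. \tag{6.4}$$

### 6.2. Random blocks

Put $\delta=\Delta/6$. Let $R=(R_j)_{j\in\mathbb Z}$ be a stationary renewal process on $\mathbb R$ whose interarrival law is uniform on $[2\delta,3\delta]$. Mark each point independently with two independent uniform variables. The marked process is independent of everything else.

Let $g:\mathbb R\to[0,1]$ be non-decreasing, positive exactly on $(-1,\infty)$, and such that $g(u)+g(-u)=1$. Set
$$w_j(t)=g\Big(\frac{t-R_j}\delta\Big)\,g\Big(\frac{R_{j+1}-t}\delta\Big),\qquad I_j=[R_j-\delta,\,R_{j+1}+\delta]. \tag{6.5}$$
The zones $(R_j-\delta,R_j+\delta)$ are disjoint. Hence $\sum_jw_j=1$, with at most two non-zero terms at each time. The weight $w_j$ is positive exactly in the interior of $I_j$, and $|I_j|\le5\delta<\Delta$.

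**Lemma 6.3.** *Condition on a $\sigma$-field with respect to which $R$ is measurable. Let $(A^j)$ and $(\widetilde A^j)$ be two families of independent non-decreasing processes on $\mathbb R$, the $j$th being zero to the left of $I_j$ and constant to its right. Suppose that $(A^j_t,A^j_\infty)\overset d=(\widetilde A^j_t,\widetilde A^j_\infty)$ for all $j$ and $t$. Then $\sum_j(A^j_s-A^j_0)$ and $\sum_j(\widetilde A^j_s-\widetilde A^j_0)$ are conditionally $\Delta$-equivalent.*

*Proof.* At most one observation time $t$ lies in $I_j$. So the vector $(A^j_{t_k})_k$ consists of zeros, at most one entry $A^j_t$, and copies of $A^j_\infty$. It has the same law as $(\widetilde A^j_{t_k})_k$. Now take increments and sum over $j$, using independence. ∎

In both applications $\widetilde A^j$ is built from a quantile version. The first mark of $R_j$ generates $M$, and the second serves as $U$. By disintegration of kernels, the conditional laws can be chosen measurably in the length of the interval. We extend $Q$ as a constant beyond each endpoint and put $\dot Q_s=\limsup_nn(Q_{s+1/n}-Q_s)$, with the value $0$ where this is infinite.

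### 6.3. Proof of Theorem 3.1

**1.** *(i) implies (ii).* We first check the hypothesis of Lemma 6.1 for $A_t=S_t-bt$ on $[0,L]$, that is, for $w\equiv1$. By (AS), $\mu_t=P_t\otimes P_{L-t}$ dominates Lebesgue measure on $(0,\infty)^2$ for $0<t<L$. It is therefore enough to show that $J_t$ has a Lebesgue density.

By (6.1), $J_t$ is the convolution of $\mu_t$ with $\int\rho(dz)\int_0^z\delta_{(a,z-a)}\,da$. If $\rho$ is infinite, then $P_t(\{0\})=0$ for all $t>0$, and the first factor has a density. If $\rho$ is finite, then $\rho\ll P_1$, so $\rho$ has a density and the second factor has the density $\rho(a+c)$.

Now use (6.5) with
$$g(u)=\frac{e^{-1/(1+u)}}{e^{-1/(1+u)}+e^{-1/(1-u)}},\qquad|u|<1,$$
and put $h_j(t)=\int_{-\infty}^tw_j(s)v_s\,ds$ and $L_j=h_j(\infty)$. Let $S^j$ be independent copies of $(S_t-bt)_{t\ge0}$. Given $(v,R)$, the process
$$b\mathcal T(s)+\sum_j\big(S^j_{h_j(s)}-S^j_{h_j(0)}\big)$$
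has independent increments. Since $\sum_jw_j=1$, it has the conditional law of $S\circ\mathcal T$.

Replace $S^j$ by its quantile version $Q^j$ on $[0,L_j]$, with $Q^j=0$ if $L_j=0$. By (6.2) and Lemma 6.3, the resulting clock $\widetilde{\mathcal T}$ is $\Delta$-equivalent to $S\circ\mathcal T$. Each $Q^j$ is absolutely continuous by Lemma 6.1, and each $h_j$ is absolutely continuous and monotone. So $\widetilde{\mathcal T}$ has the rate
$$\tilde v_t=v_t\Big(b+\sum_jw_j(t)\,\dot Q^j_{h_j(t)}\Big). \tag{6.6}$$
This is a fixed function of $v$ and the marked renewal process on $[t-\Delta,t+\Delta]$, seen from $t$. Lemma B.1 gives stationarity and (3.1).

**2.** *(ii) implies (iii).* Take $v\equiv1$.

**3.** *(iii) implies (i).* Fix $L>0$. Let $Z$ be an absolutely continuous clock that is $\Delta$-equivalent to $S$ for $\Delta=L/3$. For $t\in(\Delta,2\Delta)$ the design $\{0,t,L\}$ is admissible. By (P1) and (P2), on this time interval $\Gamma_S=\Gamma_Z$ is absolutely continuous with respect to $dt\,\mathrm{Law}(S_t,S_L-S_t)$.

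The levels that $S$ crosses by a jump contribute to $\Gamma_S$ the measure $dt\,J_t$ translated by $(bt,b(L-t))$. Here $J_t$ is given by (6.1) with $w\equiv1$. Translating back, we obtain
$$J_t\ll P_t\otimes P_{L-t} \tag{6.7}$$
for almost every $t\in(\Delta,2\Delta)$. Fix such a $t$.

The first marginal of $J_t$ is $P_t*(\bar\rho(a)\,da)$, where $\bar\rho(a)=\rho((a,\infty))$. This marginal has a Lebesgue density. Hence (6.7) remains true when $P_t$ is replaced by its absolutely continuous part. It follows that the image of $J_t$ under $(x,y)\mapsto x+y$ has a Lebesgue density. That image is
$$P_L*(z\rho(dz))=L^{-1}xP_L(dx),$$
as one sees by differentiating the Laplace transform of $P_L$. Thus $P_L$ is absolutely continuous on $(0,\infty)$.

For the reverse domination, let $\ell_\varepsilon$ be Lebesgue measure on $(0,\varepsilon)$, and choose $\varepsilon$ with $\bar\rho(\varepsilon)>0$. Taking first marginals in (6.7) and convolving with $P_{L-t}$ gives $P_L*\ell_\varepsilon\ll P_L$. Since $\ell_\varepsilon^{*n}$ is equivalent to $\ell_{n\varepsilon}$, iteration gives $P_L*\ell_\infty\ll P_L$.

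The measure $P_L*\ell_\infty$ has the density $P_L([0,x))$, which is positive for every $x>0$. Indeed, for small $\eta$ the jumps below $\eta$ sum to less than $x$ with positive probability. Independently of them, there is no larger jump with positive probability. This proves (AS). ∎

### 6.4. Proof of Theorem 3.2

We use the rate (6.6).

**1.** *The quantile version.* The tempering cancels in the bridge, so for almost every $m$ and all $0<s<L$,
$$F_s(x\mid m)=\frac1{p_L(m)}\int_0^xp_s(z)\,p_{L-s}(m-z)\,dz .$$
This is smooth in $(s,x)\in(0,L)\times(0,m)$ and has a positive $x$-derivative. By the implicit function theorem, $Q$ is smooth on $(0,L)$. By (6.1), a version of $V$ is
$$V_s(x,y)=\frac{\rho_0}{p_s(x)p_{L-s}(y)}\int_0^x\!\!\int_0^y\frac{p_s(x-a)\,p_{L-s}(y-c)}{(a+c)^{1+\beta}}\,dc\,da .$$
This function is positive and, by Fatou's lemma, lower semicontinuous on $(0,L)\times(0,\infty)^2$. So it is locally bounded away from zero, and Lemma 6.1 gives $\dot Q>0$ throughout $(0,L)$.

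To treat the endpoint $s=0$, write $F_s(s^{1/\beta}\zeta\mid M)=\Phi(\zeta,s,s^{1/\beta})$, where
$$\Phi(\zeta,s,\varepsilon)=\frac1{p_L(M)}\int_0^\zeta p_1(z)\,p_{L-s}(M-\varepsilon z)\,dz .$$
Let $\zeta_0>0$ solve $\int_0^{\zeta_0}p_1=U$. The function $\Phi$ is smooth near $(\zeta_0,0,0)$, where it equals $U$ and $\partial_\zeta\Phi=p_1(\zeta_0)>0$. Hence, for small $s$,
$$Q_s=s^{1/\beta}G(s,s^{1/\beta}) \tag{6.8}$$
with $G$ smooth near the origin. The same holds for $M-Q_{L-s}$, which is the $(1-U)$-quantile at time $s$.

Since $1/\beta>1$, the derivative $\dot Q$ tends to zero at both endpoints. Moreover, if $v$ is positive, then $0<h_j(t)<L_j$ whenever $w_j(t)>0$. With (6.6), this proves (a).

**2.** *Smoothness.* Only the endpoints of $I_j$ need attention. Let $t$ lie in the left half of $I_j$, at distance $r>0$ from the left endpoint. Then $\dot h_j(t)$ equals $e^{-\delta/r}$ times a function that is smooth and positive up to $r=0$. Consequently
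$$h_j\ge C^{-1}r^2e^{-\delta/r},\qquad|h_j^{(k)}|\le C_kr^{2-2k}e^{-\delta/r}\quad(k\ge1). \tag{6.9}$$
By the chain rule, the $k$th derivative of $h_j^{1/\beta}$ is $O(r^{-2k}h_j^{1/\beta})$, which tends to zero with $r$. So $h_j$ and $h_j^{1/\beta}$ are smooth across the endpoint, and by (6.8) so is $Q^j\circ h_j$. The right endpoint is treated in the same way. This proves (b).

**3.** *Moments.* Let $v\equiv1$, $\lambda>0$ and $n\in\mathbb N$. Apply Lemma 6.2 with $w\equiv1$ at time $s\in(0,L)$, where $L\le\Delta$. The $l$th cumulant of $\sum_ia_i^\kappa$ is $s\int z^{l\kappa}\rho(dz)<\infty$, so its $n$th moment is at most $C_ns$. By (6.3), (6.4) and Jensen's inequality,
$$\int V_s^n\,d\mu_s\le C_n\big(s(L-s)\big)^{1-n}.$$
In the left half of $I_j$ we have $L_j-h_j\ge\delta/2$ and $w_j\le Ce^{-\delta/r}$, and the constants in (6.9) are now deterministic. Hence, for almost every such $t$,
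$$\mathbb E\big[(w_j(t)\dot Q^j_{h_j(t)})^n\mid R\big]\le C_nr^{2-2n}e^{-\delta/r},$$
which is bounded. The right half is symmetric. Integration over $t\in[0,1]$ and stationarity prove (c). ∎

### 6.5. Proof of Theorem 4.1

Let $\widetilde X$ have the exponent $\tilde\psi(u)=-u^2/2-|u|^{\tilde\gamma}\mathbf 1\{\tilde\gamma>0\}$. Let $S$ have the Laplace exponent
$$\Lambda(u)=u+(1+u)^{\gamma/2}-1 .$$
This is the case $b=\lambda=1$, $\beta=\gamma/2$, $\rho_0=\beta/\Gamma(1-\beta)$ of (2.1). The Lévy process $X=\widetilde X\circ S$ has the exponent
$$-\Lambda(-\tilde\psi(u))=-u^2/2-2^{-\gamma/2}|u|^\gamma\big(1+O(|u|^{\tilde\gamma-\gamma})\big).$$
This gives (b), with $\chi_1=(\gamma-\tilde\gamma)/2$ for $X$.

Theorems 3.1 and 3.2 provide a clock $\widetilde{\mathcal T}$ that is $\Delta$-equivalent to $S\circ\mathcal T$ and has the stated regularity and mixing. Since $X\circ\mathcal T=\widetilde X\circ(S\circ\mathcal T)$, part (a) follows. Finally,
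$$\mathbb Ee^{-u\widetilde{\mathcal T}(\Delta)}=\mathbb Ee^{-\Lambda(u)\mathcal T(\Delta)},\qquad\Lambda(u)=u\big(1+O(u^{\gamma/2-1})\big),$$
which gives (c). ∎

### 6.6. The size of the rate

In the proof of Theorem 5.3, the constants implied by $\lesssim$ depend only on $(\rho_0,\beta,\lambda)$.

#### 6.6.1. Lower bounds

*Proof of Theorem 5.1.* Let $E_t$ be the event that both $\int_{t-\Delta}^tv$ and $\int_t^{t+\Delta}v$ exceed $x$. By stationarity and independence, $\mathbb P(E_t)=\mathbb P(T_1>x)^2$. For $0\le t\le\Delta$, the inequalities $x<\mathcal T(t)<T_1-x$ imply $E_t$. Therefore
$$(T_1-2x)_+=\int_0^\Delta\mathbf 1\{x<\mathcal T(t)<T_1-x\}\,v_t\,dt\le\int_0^\Delta v_t\mathbf 1_{E_t}\,dt ,$$
and Hölder's inequality gives (5.1).

For $p=2$ we obtain $x\,\mathbb P(T_1>3x)\le\Delta\|v_0\|_2\,\mathbb P(T_1>x)$. Iterating along $x=3^k$ shows that the tail of $T_1$ decays faster than any power. ∎

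*Proof of Theorem 5.3(a).* By Section 2.3, the density of $S_\Delta$ is comparable to $\Delta x^{-1-\beta}e^{-\lambda x}$, uniformly in $x\ge1$ and $\Delta\le1$. Hence, for $x\ge1$,
$$\mathbb P(T_1>x)\lesssim\Delta x^{-1-\beta}e^{-\lambda x},\qquad\mathbb E(T_1-2x)_+\gtrsim\Delta x^{-1-\beta}e^{-2\lambda x}.$$
Taking $x=p$ in (5.1) gives
$$\|v_0\|_p\gtrsim\Delta^{2/p-2}\,p^{(1+\beta)(1-2/p)}\,e^{-2\lambda}.$$
The claim follows because $p^{-2/p}\ge e^{-2/e}$. ∎

#### 6.6.2. Upper bounds

*Proof of Theorem 5.3(b).* A large jump near the edge of a block has little room in which to be spread out. We therefore let the weights depend on the size of the jump, so that large jumps are kept away from the edges.

**1.** *Construction.* Put $\theta(u)=(1+u)^{-1/\beta}-1$ for $-1<u\le0$ and $\theta(u)=0$ for $u>0$. Let
$$\eta(u,z)=(e+z/N)^{-\theta(u)} .$$
Define $g(u,z)=0$ for $u\le-1$, $g(u,z)=\eta(u,z)/2$ for $-1<u\le0$, and $g(u,z)=1-g(-u,z)$ for $u>0$. Then $\eta/2\le g\le\eta$ for $u>-1$.

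For each $z$, formula (6.5) with $g(\cdot,z)$ gives weights $w_j(t,z)$ that sum to one. Given $R$, the subordinator is therefore distributed as a sum of independent processes $A^j$ of the type in (P3), with intensities $w_j(t,z)\,dt\,\rho(dz)$ on $I_j$.

Replace each $A^j$ by its quantile version $Q^j$. By Lemmas 6.1–6.3 and B.1, the rate $v_t=\sum_j\dot Q^j_t$ is stationary and exponentially mixing, and its integral is $\Delta$-equivalent to $S$. For almost every $t$ at most two terms of this sum are non-zero. By Lemma 6.1, integration over $t\in[0,1]$ and stationarity, it suffices to prove that the density (6.3) for $A^j$ satisfies
$$\|V_t\|_{L^p(\mu_t)}\lesssim\Delta^{2/p-2}(N+p)^{1+\beta}\log(e+p/N) \tag{6.10}$$
for all $R$, $j$ and $t$ in the interior of $I_j$. By symmetry we may take $t$ in the left half of $I_j$. Write
$$u=(t-R_j)/\delta\in(-1,3/2],\qquad\theta=\theta(u),\qquad\Theta=1+\theta,\qquad\omega(z)=\log(e+z/N).$$

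**2.** *The functions $H^\pm$.* We have $\delta/2\le H^+\le5\delta$. Up to time $t$ the second factor in (6.5) equals one, so
$$\delta\bar\eta/2\le H^-\le\delta\bar\eta,\qquad\bar\eta(z):=\int_{-1}^u\eta(u',z)\,du'\le\bar\eta(0)\le\tfrac52e^{-\theta}.$$
The function $\bar\eta$ is log-convex, being an integral of log-convex functions. Thus $\bar\eta(a)\bar\eta(m)\le\bar\eta(0)\bar\eta(a+m)$, and
$$H^-(a)H^-(m)\lesssim\Delta e^{-\Theta}H^-(a+m),\qquad H^+(a)H^+(m)\lesssim\Delta H^+(a+m). \tag{6.11}$$

The set of $u'\in(-1,u\wedge0]$ with $\theta(u')\le\theta+1/\omega(a)$ has length
$$\Theta^{-\beta}-\big(\Theta+1/\omega(a)\big)^{-\beta}\ge\frac{\beta}{\omega(a)(2\Theta)^{1+\beta}} .$$
On this set $\eta(u',a)\ge e^{-1}\eta(u,a)$. Therefore
$$\frac{w_j(t,a+c)}{H^-(a)}\lesssim\frac{\omega(a)\Theta^{1+\beta}}\Delta\,\frac{\eta(u,a+c)}{\eta(u,a)}=\frac{\omega(a)\Theta^{1+\beta}}\Delta\Big(1+\frac c{eN+a}\Big)^{-\theta}. \tag{6.12}$$

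**3.** *A pointwise bound for $V_t$.* Let $a\le x$ and $D=\lceil eN+x\rceil$. We claim that
$$\big(\Theta(a\wedge c)\big)^{1+\beta}(1+c/D)^{-\theta}\le(3D)^{1+\beta}.$$
For $\theta<2$ this follows from $\Theta a\le3D$. For $\theta\ge2$ it follows from $\Theta\le3\theta/2$ and Bernoulli's inequality, which gives
$$(1+c/D)^{-\theta}\le\Big(1+\frac{\theta c}{2D}\Big)^{-2}\le\Big(\frac{2D}{\theta c}\Big)^{1+\beta}.$$
Combine this with (6.4) and (6.12). The summand in (6.3) with sizes $(a,c)$ is at most a constant times
$$\Delta^{-2}\omega(x)\min\{\Theta a,\Theta c,D\}^{1+\beta}\le\Delta^{-2}\omega(x)\,\varphi(a)\varphi(c),\qquad\varphi(z):=(\Theta z\wedge D)^\kappa .$$
Since $\kappa>\beta$,
$$\varphi(z)\le(\Theta+D)^\kappa(1\wedge z)^\kappa,\qquad\int_0^\infty\varphi(z)z^{-1-\beta}dz\lesssim\Theta^\beta D^{\kappa-\beta}\le(\Theta+D)^\kappa .$$
The families $(a_i)$ and $(c_k)$ remain independent when each is conditioned on its sum. Apply Lemma A.1 to both, using (6.11), simultaneously for all integers $D$. For $\mu_t$-almost every $(x,y)$ we obtain
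$$V_t(x,y)\lesssim\Delta^{-2}\,\omega(x)(N+x+\Theta)^{1+\beta}\,B(x,y), \tag{6.13}$$
where
$$B(x,y)=\big[(1\wedge x)^\kappa+\Delta e^{-\Theta}\big]\big[(1\wedge y)^\kappa+\Delta\big].$$

**4.** *Integration.* Let $\xi=\sum_ia_i$, $\xi'=\sum_kc_k$ and $\varepsilon=\min\{\lambda/2,1\}$. Since $H^-\lesssim\Delta e^{-\Theta}$, the exponential formula for Poisson sums gives $\mathbb Ee^{\varepsilon\xi}\lesssim1$ and
$$\mathbb E[\xi e^{\varepsilon\xi}]=\mathbb Ee^{\varepsilon\xi}\int ze^{\varepsilon z}H^-(z)\,\rho(dz)\lesssim\Delta e^{-\Theta}.$$
Also $\mathbb E\xi'\lesssim\Delta$. For $p\ge2$ we have $\kappa p>1$, so $B(x,y)^p\le4^p(x+\Delta e^{-\Theta})(y+\Delta)$. By independence of $\xi$ and $\xi'$,
$$\mathbb E\big[e^{\varepsilon(\xi+\Theta)}B(\xi,\xi')^p\big]\lesssim4^p\Delta^2. \tag{6.14}$$
Finally, with $r=(x+\Theta)/p$,
$$\omega(x)(N+x+\Theta)^{1+\beta}\le\log(e+p/N)\,(N+p)^{1+\beta}(1+r)^{2+\beta},$$
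and $(1+r)^{2+\beta}\lesssim e^{\varepsilon r}$. Insert this into (6.13), take $p$th powers and use (6.14). This gives (6.10). ∎

*Proof of Corollary 5.4.* With $N=1$, Theorem 5.3(b) gives $\|v_0\|_p=O(p^{1+\beta}\log p)$. So $\sum_n\mathbb Ev_0^{qn}/n!$ converges when $q(1+\beta)<1$. Conversely, $\mathbb E\exp(\varepsilon v_0^q)<\infty$ implies $\|v_0\|_p=O(p^{1/q})$. By Theorem 5.3(a) this forces $1/q\ge1+\beta$. ∎

## Appendix A: A Poisson process conditioned on its sum

**Lemma A.1.** *Let $\rho$ be given by (2.1). Let $(a_i)$ be a Poisson process on $(0,\infty)$ with intensity $r=H\rho$, where $H$ is positive and bounded and $H(a)H(m)\le KH(a+m)$ for all $a,m>0$. Put $\Sigma=\sum_ia_i$. Then, for every non-decreasing $\varphi\ge0$, almost surely*
$$\mathbb E\Big[\sum_i\varphi(a_i)\,\Big|\,\Sigma\Big]\le\varphi(\Sigma)+4\rho_0K\int_0^\infty\varphi(a)\,a^{-1-\beta}\,da .$$

*Proof.* The largest point $a^*$ (taken to be $0$ if there is none) contributes at most $\varphi(\Sigma)$. For the other points, the Mecke formula for pairs gives, for Borel $f\ge0$,
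$$\mathbb E\Big[f(\Sigma)\sum_{a_i<a^*}\varphi(a_i)\Big]=\iint_{a<m}\varphi(a)\,r(a)r(m)\,\mathbb E[f(\Sigma+a+m);\,a^*<m]\,da\,dm .$$
For $a<m$ we have $r(a)r(m)\le4\rho_0Ka^{-1-\beta}r(a+m)$. Substitute $m'=a+m$ and enlarge the event to $\{a^*<m'\}$. The right-hand side is then at most
$$4\rho_0K\int_0^\infty\varphi(a)a^{-1-\beta}da\;\int_0^\infty r(m')\,\mathbb E[f(\Sigma+m');\,a^*<m']\,dm' .$$
By the Mecke formula, the second integral is at most $\mathbb Ef(\Sigma)$. Since $f$ is arbitrary, the lemma follows. ∎

## Appendix B: Mixing properties of the rate

**Lemma B.1.** *Let $v$ be stationary and independent of the marked renewal process of Section 6.2. Let $\tilde v_t$ be a fixed measurable function of the restrictions of these two processes to $[t-\Delta,t+\Delta]$, shifted back by $t$. Then $\tilde v$ is stationary and satisfies (3.1).*

*Proof.* Stationarity follows from the joint stationarity of the two processes.

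Let $\xi_t\in(0,3\delta]$ be the time from $t$ to the next renewal. This is a stationary Markov process. Given $\xi_t$, the marked points after $t$ are independent of those up to $t$.

The density of a sum of ten interarrival times is bounded below on $[22\delta,28\delta]$. Consider the event that exactly eleven renewals fall in $(0,28\delta]$. Its contribution shows that the law of $\xi_{28\delta}$ given $\xi_0$ dominates a fixed positive multiple of Lebesgue measure on $(0,2\delta)$. This is Doeblin's condition, so the mixing coefficients of the marked renewal process decay exponentially.

The strong mixing coefficient of a pair of independent processes is at most the sum of their coefficients (Bradley, 2005, Theorem 5.1). The variables $\tilde v_t$ with $t\le0$ depend on the pair up to time $\Delta$, and those with $t\ge r$ depend on it from time $r-\Delta$ on. This gives (3.1). ∎
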